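# A Junction Tree Architecture for All Taylor Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard constraints can make the table of a junction tree vertex far smaller than its full state space. Hugin propagation can exploit this, but scans the table once for each neighbour and factor. The architecture of Pasteris avoids these scans by using an inclusion-exclusion format, but needs the full state space.

We prove that such a format exists for all tables definable from a finite-domain constraint language and evidence if and only if the language has a Taylor polymorphism. This is the condition that marks the tractable side of the constraint satisfaction dichotomy.

For each such language we give an architecture which, given the tables as lists, computes all single-variable marginals to a prescribed additive precision. Its time is linear in the number of rows plus the number of factors and separators, and its working space is linear in the number of factors and separators. Both bounds hold up to a polynomial in the largest vertex cardinality, the bit length, and the largest size of a factor or separator table. For binary variables this last dependence is replaced by an additive, linear one.

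## 1 Introduction

Deterministic relations between variables are common in graphical models. They can rule out almost all labellings of a junction tree vertex, and we call the set of remaining labellings its table. The Hugin and Shafer-Shenoy architectures [2, 3] can be run on these tables alone, a technique known as zero compression [4]. A vertex with $n$ rows and $k$ neighbours and factors then costs Hugin propagation about $nk$ operations.

Pasteris [1] showed that, for complete binary tables, the product $nk$ can essentially be replaced by a sum, using little more space than the factors and messages occupy. His architecture rests on the inclusion-exclusion format of Smith and Gogate [5] and a multiplicative counterpart. The format encodes a potential with no redundancy, so that any marginal with $m$ entries is determined by just $m$ of the stored numbers. It is defined through the product structure of the state space, which hard constraints destroy.

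In this paper we determine which constraints permit such a format. They are exactly those of the languages with a Taylor polymorphism. By the theorem of Bulatov and Zhuk [6, 7], satisfiability for a finite language with evidence is solvable in polynomial time under this condition and is NP-complete otherwise. We also give a fast transform into the part of the format that small marginals need. This removes the product $nk$ for every Taylor language, at the price of a polynomial in the vertex cardinality and the size of the marginals.

Fast transforms of this kind were known for particular structures, notably groups [8], lattices [9] and inverse semigroups [10]. They use the representation theory of an associative operation, which a Taylor language need not have. The closest general result we know of is that of Barto and Mottet [11], who characterise the finite algebras that receive only polynomially many homomorphisms. Our transform needs a linear bound, and we obtain a sharp one (Corollary 9).

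Our main tool is the cyclic term theorem of Barto and Kozik [12], combined with the orbit count that proves Fermat's little theorem. Cyclic terms of prime arity also appear in recent work on ideal membership [13], and we claim no priority for identity (2) taken alone. Three further ideas are borrowed:

- recursion along a chain of subalgebras, from group Fourier transforms [8];
- growing a basis by multiplying by variables, from Möller and Buchberger [14];
- processing a table in pieces to save space, from [1, 15].

Section 2 fixes notation and Section 3 states the results. Section 4 reduces propagation to one operation on a table, which Section 5 implements. Section 6 treats zeros and rounding, and Section 7 treats the languages that are not Taylor.

## 2 Definitions

### 2.1 Miscellaneous

We write $[E]$ for $1$ if $E$ holds and $0$ otherwise. The function $\log$ has base 2, while $\ln$ and $\exp$ are natural. Time and space are counted in bits on a random access machine. Constant factors may depend on the fixed algebra $\mathbf A$ below, but exponents written $O(1)$ are absolute.

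### 2.2 Algebras

An *algebra* is a set with a collection of operations. Its *term operations* are the compositions of these operations and projections. An operation $t$ is *idempotent* if $t(x,\dots,x)=x$, and *cyclic* if it is idempotent and $t(x_1,\dots,x_p)=t(x_2,\dots,x_p,x_1)$.

A *subalgebra* is a non-empty subset closed under the operations. A *congruence* of an algebra $R$ is an equivalence relation $\theta$ compatible with the operations, and its classes form the quotient algebra $R/\theta$. We write $\tau\ge\theta$ if $\tau$ is at least as coarse as $\theta$. The common refinement $\theta\wedge\tau$ and the finest common coarsening $\theta\vee\tau$ are again congruences.

Throughout, $\mathbf A$ is a fixed algebra on a finite set $A$ of size $q\ge2$, all of whose operations are idempotent. A finite algebra is *Taylor* if it has an idempotent term operation $s$ satisfying
$$s(x,y,z,x)=s(y,x,y,z).$$
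This is equivalent to the usual definition [16]. We use three known facts.

- **(F1)** If $\mathbf A$ is Taylor then it has a cyclic term operation of every prime arity $p>q$ [12].
- **(F2)** If $\mathbf A$ is not Taylor then some subalgebra has a two-element quotient on which every operation is a projection [17].
- **(F3)** If $\mathbf A$ is Taylor and $A=\{0,1\}$ then conjunction, disjunction, majority or $x\oplus y\oplus z$ is a term operation [18].

### 2.3 Tables and Potentials

Each variable $v$ has a domain $A_v$, which is a quotient of a subalgebra of $\mathbf A$. Thus a variable may be restricted or coarsened, though the main case is $A_v=A$. A *table* on a set $\Gamma$ of variables is a subalgebra $R$ of $\prod_{v\in\Gamma}A_v$, with the operations acting coordinatewise. Its elements are its *rows*.

Given a constraint language on $A$, we take $\mathbf A$ to consist of its idempotent polymorphisms, that is, the idempotent operations that preserve its relations. The tables in $A^\Gamma$ are then exactly the non-empty relations definable by conjunction and projection from the language, equality and evidence $x_v=a$ [19].

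For $\Delta\subseteq\Gamma$ we write $x_\Delta$ for the restriction of a row $x$, and $\pi_\Delta R:=\{x_\Delta:x\in R\}$. Agreement on $\Delta$ is a congruence $\kappa_\Delta$ of $R$, and we put $\kappa_v:=\kappa_{\{v\}}$.

A *potential* is a non-negative function on $R$. The *$\Delta$-marginal* of a function $f$ on $R$ maps $y\in\pi_\Delta R$ to $\sum_{x:x_\Delta=y}f(x)$.

We fix an order on the variables. For a prefix $z$ of a row, the *fibre* $R[z]$ is the set of rows that begin with $z$. By idempotence every fibre is a table. The prefixes form a tree, in which the children of $z$ are the prefixes $za$ and the leaves are the rows.

### 2.4 Formats

An *inclusion-exclusion basis* of $R$ is a basis $\mathcal B$ of the real functions on $R$ such that, for every $\Delta\subseteq\Gamma$, exactly $|\pi_\Delta R|$ members of $\mathcal B$ depend only on $x_\Delta$. The corresponding *inclusion-exclusion format* (IEF) of $f$ is the list of numbers
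$$\sum_{x\in R}\phi(x)f(x),\qquad \phi\in\mathcal B .$$
The members that depend only on $x_\Delta$ span all functions of $x_\Delta$, so their $|\pi_\Delta R|$ entries determine the $\Delta$-marginal. For $R=\{0,1\}^\Gamma$ the monomials $\prod_{v\in Y}x_v$ form such a basis, and give the IEF of [1, 5].

### 2.5 Junction Trees

A *junction tree* $J$ is a rooted tree whose vertices are non-empty sets of variables, such that the vertices containing any given variable form a non-empty connected subtree. We write $S_\Gamma$ for the intersection of $\Gamma$ with its parent, and put $S_\Gamma=\emptyset$ at the root.

Each vertex $\Gamma$ carries a table $R_\Gamma$ and a collection $F(\Gamma)$ of *factors*. A factor is a non-negative function of the labellings of a subset of $\Gamma$.

The *scopes at $\Gamma$* are the variable sets of its factors, its intersections with its neighbours (the separators), and its singletons. Counted with repetition, they number
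$$k_\Gamma:=|F(\Gamma)|+\deg\Gamma+|\Gamma|.$$

## 3 The Problem and Results

The input is a junction tree whose vertices have cardinality at most $w$, together with a precision $b$. Each table is a read-only list in lexicographic order. Each scope $\Delta$ at $\Gamma$ comes with a bound $m_{\Gamma,\Delta}\ge|\pi_\Delta R_\Gamma|$. A factor on $\Delta$ is a list of at most $m_{\Gamma,\Delta}$ labellings with integer values in $[0,2^b)$, and unlisted labellings have value 1.

The model is
$$P(x)=\frac1Z\prod_{\Gamma}\Big([x_\Gamma\in R_\Gamma]\prod_{\Theta\in F(\Gamma)}\Theta(x)\Big).$$
We must decide whether $Z=0$ and, if it is not, compute every $P(x_v=a)$ to within $2^{-b}$.

Let $m$ be the largest of the bounds $m_{\Gamma,\Delta}$, and let $N$ be their sum. Put
$$T:=\sum_\Gamma(|R_\Gamma|+k_\Gamma),\qquad \ell:=w+b+\log(T+N).$$

**Theorem 1.** *The following are equivalent.*

1. *$\mathbf A$ is Taylor.*
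2. *Every table has an inclusion-exclusion basis of $\{0,1\}$-valued functions.*
3. *Every table $R\subseteq A^3$ has an inclusion-exclusion basis.*

**Theorem 2.** *Let $\mathbf A$ be Taylor.*

1. *The problem can be solved deterministically in time $(m\ell)^{O(1)}T$ and working space $(m\ell)^{O(1)}\sum_\Gamma k_\Gamma$.*
2. *If $q=2$, it can be solved deterministically in time $\ell^{O(1)}(T+N)$ and working space $\ell^{O(1)}N$.*

These bounds compare with the earlier architectures as follows.

- Hugin propagation with zero compression takes $\Omega(\sum_\Gamma(\deg\Gamma+|F(\Gamma)|)\,|R_\Gamma|)$ operations. Part 1 improves on this when the degrees and tables are large compared with a fixed power of $m\ell$.
- The architecture of [1] takes at least $\sum_\Gamma2^{|\Gamma|}$ operations, whatever the constraints. Part 2 recovers its time and space bounds up to a factor $\ell^{O(1)}$, with every state space replaced by its set of permitted labellings.

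For an example, fix a small $\epsilon>0$ and take $b=O(\log n)$. Let the root have a table with $n$ rows on $\lceil n^\epsilon\rceil$ variables. Give it $n$ children of bounded cardinality, attached along distinct separators of cardinality $\lceil2/\epsilon\rceil$, and give each child one factor. Then $m$ is a constant, and the times are:

- enumeration of the full state space, as in [1]: $2^{\Omega(n^\epsilon)}$;
- Hugin propagation with zero compression: $\Omega(n^2)$;
- the new architecture: $n^{1+O(\epsilon)}$.

Outside the Taylor case the constraints give no help.

**Theorem 3.** *If $\mathbf A$ is not Taylor, there is a two-element domain over which every non-empty set of labellings is a table. Over this domain the following hold.*

1. *For every $n$ there is a table with $n$ rows and $2^n$ variables with the following property. Suppose $S$ linear measurements of a potential are stored, and each single-variable marginal is determined by $r$ of them, chosen according to the variable. Then $r\log(2S)\ge n$.*
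2. *Suppose the problem can be solved in time $g(m)\,\ell^{c}\,T^{2-\epsilon}$, for some function $g$ and constants $c$ and $\epsilon\in(0,1]$. Then, for every constant $C$, Orthogonal Vectors on $n$ vectors of dimension $C\log n$ can be solved in time $O(n^{2-\epsilon/2})$.*

In contrast with part 1, Theorem 1 gives $S=n$ and $r\le q$ for every Taylor table, however many variables it has.

Part 2 is only a reduction. In view of the recent subexponential counting algorithms (see [20]) we draw no conclusion from it under exponential time hypotheses, and we prove no unconditional lower bound on time. We also do not know whether the factor $m^{O(1)}$ in Theorem 2 can be removed when $q>2$.

## 4 Overview of the Architecture

In Sections 4 to 6, $\mathbf A$ is Taylor. We discard all of its operations except $s$, which leaves it Taylor and leaves every table a table. We fix a prime $p>q$.

The outer algorithm is the usual two-pass propagation [2]. We state it with exact numbers and the convention $0/0=0$. Rounding is treated in Section 6.

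**Algorithm 4.**

1. Visit the vertices from the leaves to the root. At $\Gamma$, compute for $x\in R_\Gamma$
$$\Psi_\Gamma(x):=\prod_{\Theta\in F(\Gamma)}\Theta(x)\prod_{\Lambda\text{ child of }\Gamma}M_\Lambda(x_{S_\Lambda}).$$
Store its $S_\Gamma$-marginal $M_\Gamma$, taken to be zero outside $\pi_{S_\Gamma}R_\Gamma$. At the root this is the number $Z$. Stop if $Z=0$.
2. Visit the vertices from the root to the leaves, starting with $Q_{\rm root}=1$. At $\Gamma$, recompute $\Psi_\Gamma$ and form
$$P_\Gamma(x):=Q_\Gamma(x_{S_\Gamma})\,\Psi_\Gamma(x)/M_\Gamma(x_{S_\Gamma}).\tag{1}$$
For each child $\Lambda$, store the $S_\Lambda$-marginal of $P_\Gamma$ as $Q_\Lambda$, again extended by zero. Output the single-variable marginals of $P_\Gamma$.

Whenever $x_{S_\Gamma}$ has positive probability, the ratio $\Psi_\Gamma/M_\Gamma$ is the conditional distribution of $x_\Gamma$ given $x_{S_\Gamma}$. Hence $P_\Gamma$ is the distribution of $x_\Gamma$.

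Taking logarithms turns the product defining $\Psi_\Gamma$ into a sum. The costly steps are therefore instances of the following operation.

**Operation 5.** We have a table $R$ with $n$ rows on at most $w$ variables, and scopes $\Delta_1,\dots,\Delta_k$ with bounds $|\pi_{\Delta_i}R|\le m_i\le m$. All values are integers of $O(\ell)$ bits.

(a) Given $f$ on $R$, compute its $\Delta_i$-marginal for every $i$.

(b) Given $g_i$ on $\pi_{\Delta_i}R$ for every $i$, compute $\sum_i g_i(x_{\Delta_i})$ for every $x\in R$.

The two parts are linear maps, each the transpose of the other. We compute them exactly in the ring $\mathbb K:=\mathbb Z/p^\nu\mathbb Z$. Here $\nu=O(\ell)$ is chosen so that $p^\nu$ exceeds twice the absolute value of every possible output.

**Algorithm 6.**

1. Build an index that holds part of an inclusion-exclusion basis for every fibre of $R$ (Sections 5.1 to 5.3).
2. For each $i$, list $\pi_{\Delta_i}R$ and express the functions $[x_{\Delta_i}=y]$ in the basis of $R$ (Section 5.4).
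3. For part (a), pass the IEF entries up the tree of fibres and read off the marginals. For part (b), run the transposed computation (Section 5.4).

Section 5 shows that this takes time and space $(m\ell)^{O(1)}(n+k)$. For $q=2$, Section 5.5 gives time and space $\ell^{O(1)}(n+\sum_i m_i)$.

It remains to remove $n$ from the space. We read $R_\Gamma$ in batches of $K$ consecutive rows. Let $x$ and $y$ be the first and last rows of a batch. Group each other row of the batch by its shortest prefix that is a prefix of neither $x$ nor $y$.

A fibre is an interval in lexicographic order, so each group is a whole fibre. There are at most $2(q-1)w$ groups. Including $\{x\}$ and $\{y\}$, the batch is thus a disjoint union of at most $2qw$ tables.

We apply Operation 5 to each of these tables, accumulate its contribution to the marginals, and discard it. Factors and messages are held in balanced search trees.

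With $K=k_\Gamma$ there are $\lceil|R_\Gamma|/k_\Gamma\rceil$ batches, each needing time and space $(m\ell)^{O(1)}k_\Gamma$. For $q=2$ we instead take $K=\sum_\Delta m_{\Gamma,\Delta}$, and each batch needs $\ell^{O(1)}K$. Summing over the vertices gives the bounds of Theorem 2.

## 5 Details of the Architecture

### 5.1 Existence of the IEF

In this subsection $R$ is any finite algebra with a cyclic term operation $t$ of prime arity $p$. By (F1) this includes every table, since identities pass to subalgebras, quotients and products.

For a congruence $\theta$, let $V_\theta$ be the space of functions $R\to\mathbb F_p$ that are constant on its classes. Note that $V_\theta\cap V_\tau=V_{\theta\vee\tau}$.

**Lemma 7.** *For any congruences $\theta,\theta_1,\dots,\theta_j$ we have*
$$V_\theta\cap\sum_iV_{\theta_i}=\sum_iV_{\theta\vee\theta_i}.$$

*Proof.* Let $\mathbb F_pR$ be the vector space with basis $R$, and extend $t$ to it multilinearly. For $u=\sum_xu_x\,x$ we have
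$$t(u,\dots,u)=\sum_{(x_1,\dots,x_p)\in R^p}u_{x_1}\cdots u_{x_p}\;t(x_1,\dots,x_p).$$
Since $p$ is prime, the non-constant tuples fall into orbits of size $p$ under rotation. The summand is constant on each orbit, so these tuples contribute zero. The constant tuples contribute $\sum_xu_x^p\,x$. Hence
$$t(u,\dots,u)=u\qquad\text{for every }u\in\mathbb F_pR.\tag{2}$$

Call a subspace $I$ an *ideal* if $t(u_1,\dots,u_p)\in I$ whenever some $u_i\in I$. Sums and intersections of ideals are ideals.

Let $I,I',I''$ be ideals, and let $u\in I$ have the form $u'+u''$ with $u'\in I'$ and $u''\in I''$. By (2),
$$u=t(u',u,\dots,u)+t(u'',u,\dots,u)\in(I\cap I')+(I\cap I'').$$
So the ideals form a distributive lattice. Taking annihilators exchanges sums and intersections, so the annihilators of ideals also form a distributive lattice.

The span of the differences $x-y$ of $\theta$-related elements is an ideal, because $\theta$ is a congruence. Its annihilator is $V_\theta$. The lemma follows. ∎

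Let $V_\theta^-:=\sum_{\tau>\theta}V_\tau$, where the empty sum is zero. Call $\theta$ *essential* if $V_\theta^-\ne V_\theta$.

For each $\theta$, choose any set $\mathcal B_\theta$ of indicators of $\theta$-classes that forms a basis of $V_\theta$ modulo $V_\theta^-$. This set is non-empty exactly when $\theta$ is essential. The next lemma is the standard passage from distributivity to an adapted basis (compare [21, Chapter 1]).

**Lemma 8.** *The sets $\mathcal B_\tau$ are disjoint. For every congruence $\theta$, the set $\bigcup_{\tau\ge\theta}\mathcal B_\tau$ is a basis of the functions constant on $\theta$-classes, over each of $\mathbb F_p$, $\mathbb K$ and $\mathbb R$.*

*Proof.* Over $\mathbb F_p$ the set spans $V_\theta$, by induction from coarse congruences to fine ones.

For independence, list all congruences as $\theta_1,\theta_2,\dots$ with each preceding those that refine it. If $i<j$ then $\theta_i\vee\theta_j>\theta_j$. Lemma 7 therefore gives
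$$V_{\theta_j}\cap\sum_{i<j}V_{\theta_i}\subseteq V_{\theta_j}^-.$$
So $\mathcal B_{\theta_j}$ is independent modulo the span of all the earlier sets.

It follows that the values of $\bigcup_{\tau\ge\theta}\mathcal B_\tau$ on the $\theta$-classes form a square $\{0,1\}$-matrix whose determinant is not divisible by $p$. This matrix is also invertible over $\mathbb K$ and over $\mathbb R$. ∎

Applying Lemma 8 to the congruences $\kappa_\Delta$ proves (1)⇒(2) in Theorem 1. The implication (2)⇒(3) is immediate.

We record a consequence for finite algebras in general. A congruence $\theta$ is *meet-irreducible* if there is a least congruence $\theta^*$ strictly above it. An algebra is *subdirectly irreducible* if equality is meet-irreducible.

**Corollary 9.** *A Taylor algebra with $n$ elements has at most $n-1$ meet-irreducible congruences. If $M$ is a finite subdirectly irreducible Taylor algebra, then any $n$-element algebra of the same signature has at most $(n-1)|\mathrm{Aut}\,M|$ homomorphisms onto $M$.*

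*Proof.* Applying (F1) to the operation $s$ alone supplies a cyclic term of prime arity. A meet-irreducible $\theta$ has $V_\theta^-=V_{\theta^*}$, so it is essential. The one-class congruence is essential too, and by Lemma 8 there are at most $n$ essential congruences.

For the second statement, replace the algebra by its image under the product of all its homomorphisms onto $M$. This image is Taylor. The kernels of the homomorphisms are meet-irreducible, and each kernel belongs to $|\mathrm{Aut}\,M|$ of them. ∎

The bound $n-1$ is attained by a chain with the operation $\min$.

### 5.2 The Index

From now on $R$ is the table of Operation 5. Call a congruence *small* if it has at most $m$ classes. The *reachable* congruences of a fibre $R[z]$ are those obtained from the one-class congruence by a sequence of the following moves:

- replace $\theta$ by a coarser congruence;
- replace $\theta$ by $\theta\wedge\kappa_v$ for some variable $v$, provided that the result is small.

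**Lemma 10.** *Every small $\kappa_\Delta$ is reachable. The restriction of a reachable congruence of $R[z]$ to a child fibre $R[za]$ is reachable.*

*Proof.* For the first claim, add the variables of $\Delta$ one at a time. For the second, restriction preserves order and meets and cannot increase the number of classes. It therefore takes moves to moves. ∎

Let $\mathcal B[z]$ be the union of the sets $\mathcal B_\tau$ over the essential reachable congruences $\tau$ of $R[z]$. By Lemma 8,
$$|\mathcal B[z]|\le|R[z]|,\qquad\text{and so}\qquad\sum_z|\mathcal B[z]|\le(w+1)n.\tag{3}$$

The *form* of a function in the $\mathbb K$-span of $\mathcal B[z]$ is the list of its non-zero coefficients. The *child form* of a function on $R[z]$ is the tuple of forms of its restrictions to the fibres $R[za]$. Both are unique when they exist.

Suppose a function is constant on the classes of a reachable $\theta$. By Lemmas 8 and 10, it has a form with at most $m$ terms, drawn from sets $\mathcal B_\tau$ with $\tau\ge\theta$. It also has a child form with at most $qm$ terms.

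We represent a reachable congruence by the sorted list of the child forms of its class indicators. This representation is unique, so it can serve as a search key.

At each internal prefix $z$, the *index* holds two things:

- **(I1)** a balanced search tree of the essential reachable congruences $\tau$, with the members of $\mathcal B_\tau$ marked;
- **(I2)** for each such $\tau$ and each variable $v$, a flag saying whether $\tau\wedge\kappa_v$ is small and, if it is, the forms of $\phi\cdot[x_v=a]$ for all $\phi\in\mathcal B_\tau$ and $a\in A_v$.

At a leaf the basis is the constant function 1, and (I2) is read from the single row.

### 5.3 Building the Index

We build the index from the leaves upwards. Fix an internal prefix $z$ and assume that the index is complete below it. We need three subroutines. Each takes a reachable congruence $\theta$ of $R[z]$ and runs in time $(m\ell)^{O(1)}$.

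**Algorithm 11 (Quotient).** To evaluate a class indicator of $\theta$ at a row $x$, take its form at the child fibre containing $x$. Substitute the child forms stored there and collect terms. This gives a child form one level lower, and we repeat down to the leaf $x$. To find a row in a given class, descend in the same way, always entering a child whose form is non-zero.

Find one representative of each class. Apply $s$ coordinatewise to each quadruple of representatives, and determine the class of the result. Output the representatives and the operation table of $R[z]/\theta$.

By Lemma 10, every form met in a descent has at most $m$ terms after collection. This gives the time bound.

**Algorithm 12 (Refine by $v$).** For every basis function occurring in the representation of $\theta$, inspect the flag for $v$ of its congruence $\tau$ in the child fibre. If some flag is negative, report that $\theta\wedge\kappa_v$ is not small.

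Otherwise, use (I2) and linearity to compute the child form of $g\cdot[x_v=a]$ for every class indicator $g$ and every $a$. The non-zero results are the class indicators of $\theta\wedge\kappa_v$. Output them if there are at most $m$, and otherwise report that $\theta\wedge\kappa_v$ is not small.

The early report is correct. The congruence $\tau$ is at least as coarse as the restriction of $\theta$, so $\theta\wedge\kappa_v$ has at least as many classes as $\tau\wedge\kappa_v$.

The third subroutine must find the essential congruences above $\theta$ without listing all congruences above $\theta$, of which there may be exponentially many.

A *successor* of $\sigma\ge\theta$ is the least congruence above $\sigma$ that merges a chosen pair of distinct $\sigma$-classes. There are at most $m^2$ successors, and each is computed from the operation table of $R[z]/\theta$ by repeated merging. Every congruence strictly above $\sigma$ lies above a successor. Hence $V_\sigma^-$ is the sum of the spaces of the successors.

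**Algorithm 13 (Register).** Run Algorithm 11, and treat functions as vectors indexed by the $\theta$-classes. Start with the subspace $U=0$ of $V_\theta$. While $U\ne V_\theta$, do the following.

1. Set $\sigma\leftarrow\theta$. While $\sigma$ has a successor $\sigma'$ with $V_{\sigma'}\not\subseteq U$, set $\sigma\leftarrow\sigma'$.
2. Obtain the representation of $\sigma$ by adding up the child forms of $\theta$-classes, and look it up in (I1). If it is absent, compute $V_\sigma^-$, choose $\mathcal B_\sigma$ and insert it.
3. Set $U\leftarrow U+V_\sigma$.

Finally, invert a matrix over $\mathbb K$ to express each class indicator of $\theta$ in terms of the stored sets $\mathcal B_\sigma$ met in step 2. Output these forms.

**Lemma 14.** *Step 2 of Algorithm 13 meets exactly the essential congruences $\sigma\ge\theta$. The algorithm outputs the forms of the class indicators of $\theta$.*

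*Proof.* After step 1 we have $V_\sigma^-\subseteq U$ and $V_\sigma\not\subseteq U$, so $\sigma$ is essential. Step 3 then enlarges $U$ by exactly the span of $\mathcal B_\sigma$.

Thus there are at most $m$ rounds, each with at most $m$ ascents. At the end, the sets $\mathcal B_\sigma$ that were met span $V_\theta$. By Lemma 8 no essential $\sigma\ge\theta$ can be missing, and the final matrix is invertible. ∎

**Algorithm 15 (Build).** Register the one-class congruence. Then, for each $\tau$ in (I1), including those inserted along the way, and for each variable $v$, refine $\tau$ by $v$ and record the flag. If $\tau\wedge\kappa_v$ is small, register it and fill in (I2) from the output.

The last step is possible because each $\phi\cdot[x_v=a]$ is either zero or a class indicator of $\tau\wedge\kappa_v$.

**Lemma 16.** *Algorithm 15 completes the index at $z$. The whole index is built in time and space $(m\ell)^{O(1)}n$.*

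*Proof.* Only essential reachable congruences are inserted. Let $W$ be the $\mathbb F_p$-span of the sets $\mathcal B_\tau$ present at the end. By Lemma 8, $V_\theta\subseteq W$ holds exactly when every essential $\tau\ge\theta$ is present. We prove this inclusion for every reachable $\theta$, by induction on the number of moves.

It holds for the one-class congruence, and it is preserved by coarsening. Suppose that it holds for $\theta$ and that $\theta\wedge\kappa_v$ is small.

The space $V_{\theta\wedge\kappa_v}$ is spanned by the functions $\phi\cdot[x_v=a]$ with $\phi\in\mathcal B_\tau$ and $\tau\ge\theta$ essential. Each such $\tau$ is present. The congruence $\tau\wedge\kappa_v$ is small, being at least as coarse as $\theta\wedge\kappa_v$, so it was registered. By Lemma 14,
$$\phi\cdot[x_v=a]\in V_{\tau\wedge\kappa_v}\subseteq W.$$
This completes the induction.

There are $O(w|\mathcal B[z]|)$ subroutine calls at $z$, so (3) gives the cost. ∎

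### 5.4 Into the IEF and Back

For $\phi\in\mathcal B[z]$ put $\hat f(z,\phi):=\sum_{x\in R[z]}\phi(x)f(x)$.

**Algorithm 17.**

1. For each $i$, start from the one-class congruence of $R$ and refine it by the variables of $\Delta_i$. Register the result $\kappa_{\Delta_i}$. Its representatives list $\pi_{\Delta_i}R$, and we obtain the form of each function $[x_{\Delta_i}=y]$.
2. At each leaf $x$ set $\hat f(x,1)=f(x)$. Working upwards, if the child form of $\phi\in\mathcal B[z]$ has coefficients $c_{a,\psi}$, set
$$\hat f(z,\phi)=\sum_{a,\psi}c_{a,\psi}\,\hat f(za,\psi).$$
3. If $[x_{\Delta_i}=y]$ has the form $\sum_\phi c_\phi\phi$, output $\sum_\phi c_\phi\hat f(\emptyset,\phi)$ as the value of the $\Delta_i$-marginal at $y$.

Step 1 takes time $(m\ell)^{O(1)}k$. Steps 2 and 3 perform Operation 5(a), by linearity. By (3), they form a linear circuit over $\mathbb K$ with $O(wmn+\sum_im_i^2)$ edges.

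Reversing the edges of a linear circuit transposes its matrix, so the reversed circuit performs Operation 5(b). With Lemma 16, this gives the general cost claimed in Section 4.

### 5.5 Binary Variables

For $q=2$, known transforms let us avoid the factor $m^{O(1)}$. We take $p=3$. In each case of (F3) we build a linear circuit for Operation 5(a) in time $\ell^{O(1)}(n+\sum_im_i)$. Its transpose performs part (b).

**Affine tables.** If $R$ is closed under $x\oplus y\oplus z$, it is an affine space over $\mathbb F_2$. Gaussian elimination gives coordinates on $R$ and on each $\pi_{\Delta_i}R$ in which the projection is a linear surjection $L_i$.

The Walsh-Hadamard coefficient of the $\Delta_i$-marginal at $\xi$ equals that of $f$ at $L_i^{\mathsf T}\xi$. So one fast transform on $R$ and one inverse transform on each $\pi_{\Delta_i}R$ suffice. The inverse divides by a power of 2, which is a unit of $\mathbb K$.

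**The other cases.** Regard rows as sets of variables. If $R$ is closed under union, complement every variable. If it is closed under majority, complement variables so that $\emptyset$ is a row, and note that $x\cap y=\mathrm{maj}(x,y,\emptyset)$. We may therefore assume that $R$ is closed under intersection.

We use a fast zeta transform on a lattice, as in [9], and include a construction in order to bound the time spent building it. Let $c_z(Y)$ be the smallest row of $R[z]$ containing $Y$, if there is one. Put
$$f_z^*(Y):=\sum_{x\in R[z],\;x\supseteq Y}f(x).$$
This equals $f_z^*(c_z(Y))$, or zero if $c_z(Y)$ is undefined. Omitting undefined terms, we have
$$f_z^*(x)=\begin{cases}f_{z1}^*(x),&x\in R[z1],\\ f_{z0}^*(x)+f_{z1}^*(c_{z1}(x)),&x\in R[z0].\end{cases}$$
This computes $f_\emptyset^*$ on $R$ with at most $wn$ additions. It can be undone with the same number of subtractions.

To build the circuit, tabulate $c_z(\emptyset)$ and $c_z(x\cup\{v\})$ for all $x\in R[z]$ and all $v$, from the leaves upwards. Once this is done at $z$, any $c_z(Y)$ takes at most $w$ further look-ups, since
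$$c_z(Y\cup\{v\})=c_z(c_z(Y)\cup\{v\}).$$
Each entry $c_z(Y)$ of the tabulation is the intersection of those $c_{za}(Y)$ that are defined. The total time is $w^{O(1)}n$.

Now write $c=c_\emptyset$. To list $\pi_\Delta R$, search from $c(\emptyset)\cap\Delta$ using the steps $y\mapsto c(y\cup\{v\})\cap\Delta$ for $v\in\Delta$. Every $y^*\in\pi_\Delta R$ is reached, because steps with $v\in y^*\setminus y$ enlarge $y$ and keep it inside $y^*$.

The family $\pi_\Delta R$ is closed under intersection, and the transform of the $\Delta$-marginal at $y$ is $f_\emptyset^*(c(y))$. Undoing the transform on $\pi_\Delta R$ gives the marginal, with $w^{O(1)}|\pi_\Delta R|$ further operations.

## 6 A Note on Zeros and Precision

Let $\delta$ be the largest power of 2 not exceeding $2^{-b}/(6T^2)$. We store each value of a factor or of a message $M_\Gamma$ either as a zero flag or as an approximate natural logarithm that is a multiple of $\delta$. For factors the error is at most $\delta$.

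To obtain $\Psi_\Gamma$ we run Operation 5(b) twice, once to add the logarithms and once to count the zero flags. We accumulate $\ln M_\Gamma$ row by row, evaluating $\ln(\exp\alpha+\exp\beta)$ to within $\delta$ at each step. This function is 1-Lipschitz in the maximum norm.

By induction, all zeros are exact and every computed $\ln\Psi_\Gamma$ and $\ln M_\Gamma$ has error at most $\delta T$. In particular the test $Z=0$ is exact, and the ratio in (1) is correct to within a factor $\lambda:=\exp(2\delta T)$.

In the second pass we evaluate (1) to within $\delta$, as a non-negative multiple of $\delta$. Its marginals are then computed exactly by Operation 5(a).

Let $\eta_\Gamma$ be the sum of the absolute errors in $P_\Gamma$. Let $\eta$ be the same quantity at the parent, with $\eta=0$ at the root. Marginalising does not increase this sum, and for each separator labelling the true ratios in (1) sum to at most 1. Therefore
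$$\eta_\Gamma\le\lambda\eta+(\lambda-1)+\delta T,\qquad\text{so}\qquad 1+\eta_\Gamma\le\exp(3\delta T)(1+\eta).$$
A path from the root has at most $T$ vertices. Hence $\eta_\Gamma\le\exp(3\delta T^2)-1\le2^{-b}$.

All stored numbers have $O(\ell)$ bits, and each evaluation of $\ln$ or $\exp$ takes time $\ell^{O(1)}$. This completes the proof of Theorem 2. ∎

## 7 A Note on Non-Taylor Languages

Suppose that $\mathbf A$ is not Taylor. By (F2) there are a subalgebra $B$ and a quotient map $h:B\to\{0,1\}$ such that every operation acts on $\{0,1\}$ as a projection. Every non-empty set of labellings over this domain is therefore a table, and so is its preimage under $h$.

*Proof of (3)⇒(1) in Theorem 1.* Consider the table
$$R=\{x\in B^3:h(x_1)+h(x_2)+h(x_3)=1\}.$$
A value in $h^{-1}(0)$ at one coordinate occurs together with every value of $B$ at any other coordinate. So a function on $R$ that depends only on $x_i$, and also only on $x_j$ for some $j\ne i$, is constant.

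Suppose that $R$ has an inclusion-exclusion basis. Taking $\Delta=\emptyset$ shows that it has exactly one constant member. Each non-constant function $h(x_i)$ expands in members that depend only on $x_i$, and the three expansions share no non-constant member. Their sum is therefore not constant, which contradicts the definition of $R$. ∎

*Proof of Theorem 3.* For part 1, take rows $1,\dots,n$ and, for each $Y\subseteq\{1,\dots,n\}$, a variable that equals 1 exactly on the rows in $Y$. If $r$ linear measurements determine $\sum_{x\in Y}f(x)$ for all potentials $f$, then their span contains the indicator of $Y$.

There are at most $S^r$ such spans. Each contains at most $2^r$ vectors with entries in $\{0,1\}$, since some set of at most $r$ coordinates determines its members. Hence $(2S)^r\ge2^n$.

For part 2, we are given two families $\mathcal U,\mathcal W$ of $n$ subsets of a set of size $C\log n$. We must decide whether some $u\in\mathcal U$ is disjoint from some $u'\in\mathcal W$. We use the standard grouping of coordinates, splitting the ground set into $r$ nearly equal blocks $D_1,\dots,D_r$.

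The junction tree has one vertex. It contains a variable $x_0$ and a variable $x_{j,Y}$ for each $j$ and each $Y\subseteq D_j$. Each $u\in\mathcal U$ gives two rows, in which $x_{j,Y}=[u\cap Y=\emptyset]$ and $x_0$ takes either value. Each $u'\in\mathcal W$ gives a factor on $x_0$ and the $r$ variables $x_{j,u'\cap D_j}$. This factor has value $3n$ on the all-ones labelling and value 1 elsewhere.

If there is no disjoint pair then $P(x_0=1)=1/2$. Otherwise $P(x_0=1)\ge3/4$. For a constant $r>C$ we have
$$m=2^{r+1},\qquad b=O(\log n),\qquad w=O(n^{C/r}),\qquad T=O(n).$$
For a sufficiently large constant $r$, building and solving this instance takes time $O(n^{2-\epsilon/2})$. ∎
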